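\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Limits of Compressed Sensing Matrices\\ from Higher Power Residues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satake and Gu studied the $M\times p$ partial Fourier matrices whose rows are indexed by zero and the $k$-th power residues modulo a prime $p$. For $k$ up to a small power of $p$, they showed conditionally that these matrices have the restricted isometry property (RIP) beyond the square-root bottleneck. Random Fourier rows have RIP at sparsity of order $M/\log^2p$. We prove unconditionally that, over a wide range of $k$, power residues fall short of this for every large prime.

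If $k\le p^{\varepsilon}$ with $0<\varepsilon<1$, and $0<\lambda<1/\varepsilon$, then any $N$ columns with RIP at sparsity $K$ satisfy $M\ge c_{\varepsilon,\lambda}K\log^{\lambda}(N/K)$. For fixed $C\ge1$ and $\varepsilon<1/C$, the full matrix fails RIP at sparsity $M/\log^Cp$ whenever $p$ is large and $(\log p)^{(C+1)(C+2)}\le k\le p^{\varepsilon}$. For infinitely many pairs $(p,k)$, RIP forces $M/K\ge\exp(c(\log p/\log\log p)^{1/3})$. The failures are witnessed by $0/1$ vectors that violate the upper RIP inequality.
\end{abstract}

\section{Introduction}
\label{sect-intro}

A standard sufficient condition for sparse recovery is that the sensing matrix nearly preserves the length of every sparse vector; see Cand\`es~\cite{Ca2008}.

\begin{definition}[Restricted isometry property, RIP]
Let $1\le K\le N$ be integers and let $0\le\delta<1$. A complex matrix $A$ with $N$ columns has the {\it $(K,\delta)$-RIP} if
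\begin{equation}
\label{eq-rip}
(1-\delta)\|\mathbf{x}\|^2\le\|A\mathbf{x}\|^2\le(1+\delta)\|\mathbf{x}\|^2
\end{equation}
for all $\mathbf{x}\in\mathbb{C}^N$ whose support has size at most $K$, where $\|\cdot\|$ is the Euclidean norm.
\end{definition}

If $A$ has $M$ rows, then (\ref{eq-rip}) forces $K\le M$. For $K\ge2$ and small $\delta$ it also forces $M=\Omega(K\log(N/K))$, by Foucart, Pajor, Rauhut and Ullrich~\cite{FPRU2010}. Random rows of the discrete Fourier matrix come close to this bound. For fixed $\delta$, Haviv and Regev~\cite{HR2017} proved that $O(K\log^2K\log N)$ rows suffice, and Burstein, Iosevich and Krause~\cite{BIK2026} recently reduced this to $O(K\log(2K)\log(2eN/K))$.

Explicit constructions are far behind. Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{BDFKK2011} were the first to pass the {\it square-root bottleneck} $K=O(\sqrt M)$, and K\"ummerle and Mixon~\cite{KM2026} have reached $K=M^{2/3-o(1)}$. A natural candidate for doing better is to use power residues in place of random frequencies. For quadratic residues, Bandeira, Fickus, Mixon and Wong~\cite{BFMW2013} conjectured RIP at a sparsity within a power of $\log p$ of the number of rows; see~\cite{BMM2017} for conditional progress.

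Satake and Gu~\cite{SG2020} considered higher powers, which give a better compression ratio. For a prime $p$ and a divisor $k\ge2$ of $p-1$, their matrix $\Phi_p^{(k)}$ consists of the
\[
M=\frac{p+k-1}{k}
\]
Fourier rows indexed by $0$ and the non-zero $k$-th powers, scaled as in Definition~\ref{def-Phi}. Under the generalized Paley graph conjecture, they obtained RIP with $K=\Omega(M^\gamma)$ for some $\gamma>1/2$ whenever $p^{\varepsilon_1}<k\le p^{\varepsilon_2}$, where $0\le\varepsilon_1<\varepsilon_2$ are small. The comparison with random rows suggests the following question.

\begin{problem}
\label{prob}
How far can the sparsity in~\cite{SG2020} be raised? In particular, is there an absolute constant $C$ such that $\Phi_p^{(k)}$ has RIP with $K\ge M/\log^Cp$ throughout their range of $k$?
\end{problem}

We know of no earlier obstruction in this range beyond the bound of~\cite{FPRU2010}, which applies to all matrices. We show that the answer to the second question is no. Our main theorem raises the logarithm in the general bound to any power below $1/\varepsilon$ when $k\le p^\varepsilon$. It holds for every prime, and it continues to hold after columns are discarded.

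\begin{theorem}
\label{thm-main}
For $0<\varepsilon<1$ and $0<\lambda<1/\varepsilon$, there is $c=c(\varepsilon,\lambda)>0$ with the following property. Let $p$ be a prime and let $k\mid(p-1)$ with $2\le k\le p^\varepsilon$. If a matrix formed by $N$ of the columns of $\Phi_p^{(k)}$ has the $(K,\delta)$-RIP for some $\delta<1$, then
\[
M\ge cK\log^{\lambda}(N/K).
\]
\end{theorem}

Take $N=p$ and note that $p/K\ge p/M\ge k/2$. If $p^{\varepsilon_1}<k\le p^{\varepsilon_2}$ with $0<\varepsilon_1<\varepsilon_2<1$, we get
\[
K=O(M/\log^\lambda p)\qquad\text{for every }\lambda<1/\varepsilon_2 .
\]
Infinitely many primes admit such a $k$, by a theorem of Ford~\cite{F2008}, as used in~\cite{SG2020}. Since $\varepsilon_2$ may be arbitrarily small, no constant $C$ works in Problem~\ref{prob}.

Our second theorem has explicit constants and is aimed at $k=p^{o(1)}$.

\begin{theorem}
\label{thm-second}
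Let $p$ be a prime, let $k\mid(p-1)$, and let $n,d$ be positive integers with
\begin{equation}
\label{eq-range}
(6n)^{d(d+1)}\le k\le p^{1/(2n+2)}.
\end{equation}
If $\Phi_p^{(k)}$ has the $(K,\delta)$-RIP for some $\delta<1$, then $M>\frac14\binom{n+d}{d}K$.
\end{theorem}

\begin{corollary}
\label{cor}
\begin{enumerate}
\item[$1)$] Fix $C\ge1$ and $0<\varepsilon<1/C$. Let $p$ be a sufficiently large prime and let $k\mid(p-1)$ satisfy $(\log p)^{(C+1)(C+2)}\le k\le p^\varepsilon$. Then the $(K,\delta)$-RIP of $\Phi_p^{(k)}$ implies $K<M/\log^Cp$.
\item[$2)$] There is an absolute constant $c>0$ such that, for every sufficiently large integer $k$, there is a prime $p\equiv1\pmod k$ for which the $(K,\delta)$-RIP of $\Phi_p^{(k)}$ implies
\[
K\le M\exp\Bigl(-c\Bigl(\frac{\log p}{\log\log p}\Bigr)^{1/3}\Bigr).
\]
\end{enumerate}
\end{corollary}

Take $C$ slightly larger than $2$ in part 1) and compare with~\cite{BIK2026}. For fixed $\varepsilon<1/2$ and $(\log p)^{13}\le k\le p^\varepsilon$, the matrix $\Phi_p^{(k)}$ is worse than $M$ random Fourier rows by a factor tending to infinity. For fixed $\delta$, multiplying the full matrix on the left by any matrix does not repair this (Proposition~\ref{prop-precond}). Table~\ref{table} collects the relevant bounds.

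\begin{table}[htbp]
\centering
\small
\begin{tabular}{|c|c|c|c|}\hline
Ref. & Matrix & Order of $M/K$ & Comments\\ \hline
\cite{FPRU2010} & arbitrary & $\log(N/K)$ & necessary for small $\delta$\\ \hline
\cite{BIK2026} & random Fourier rows & $\log(2K)\log(2eN/K)$ & sufficient\\ \hline
\cite{SG2020} & $\Phi_p^{(k)}$, $k\le p^\varepsilon$, small $\varepsilon$ & $M^{1-\gamma}$, some $\gamma>\frac12$ & sufficient, conditional\\ \hline\hline
This paper & $N$ columns of $\Phi_p^{(k)}$, $k\le p^\varepsilon$ & $\log^\lambda(N/K)$, any $\lambda<\frac1\varepsilon$ & necessary, all $p$\\ \hline
This paper & $\Phi_p^{(k)}$ & $\exp\bigl(c(\log p/\log\log p)^{1/3}\bigr)$ & necessary, some $(p,k)$\\ \hline
\end{tabular}
\caption{Conditions for the $(K,\delta)$-RIP with $M$ rows and $N$ columns.}
\label{table}
\end{table}

The proofs exhibit many power residues whose Fourier rows are all nearly constant on one large set of columns. If the values of a few integer polynomials at some point are residues, then so are all their products. These products can be far more numerous than the monomials needed to write them, and it is enough to control the rows of those monomials.

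The closest earlier lower bounds are those of Bandeira, Lewis and Mixon~\cite{BLM2018}, B{\l}asiok, Lopatto, Luh, Marcinek and Rao~\cite{BLLMR2019}, and Rao~\cite{R2019}. They test randomly sampled Fourier matrices on additive subgroups and give at most two logarithmic factors. Since $\F_p$ has no non-trivial proper additive subgroups, we use the standard substitute, the pigeonhole argument for Bohr sets~\cite[Section 4.4]{TV2006}. Producing many residues from a few generators is familiar from the role of smooth numbers in large character sums~\cite{GS2001}, and the count of products of linear polynomials in Theorem~\ref{thm-second} appears in primality testing~\cite{AKS2004}. The configuration behind Theorem~\ref{thm-main} was suggested by the gluing of rooted trees in~\cite{BC2018} and by the small dense subgraphs in~\cite{JST2024}. Here the configuration must also have no short multiplicative relations, which we prove directly.

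Our results have three limitations. They concern the upper inequality in (\ref{eq-rip}), so they do not show that $\ell_1$ recovery fails. They do not exclude any fixed exponent $\gamma<1$. They also leave open the conjecture of~\cite{BFMW2013}, where $k=2$.

Section~\ref{sect-prelim} fixes notation and quotes two classical theorems. Section~\ref{sect-const} constructs the sparse vectors on which RIP is tested. Section~\ref{sect-proof} proves the results above.

\section{Preliminaries}
\label{sect-prelim}

\subsection{Power residue matrices}
Logarithms are natural. From now on $p$ is a prime, $k\ge2$ divides $p-1$, and $\psi(x):=\exp(2\pi\sqrt{-1}\,x/p)$ for $x\in\F_p$. We write $H:=\{x^k\mid x\in\F_p^*\}$ for the subgroup of index $k$. Thus
\[
M=|H|+1=\lceil p/k\rceil .
\]

\begin{definition}[\cite{SG2020}]
\label{def-Phi}
The matrix $\Phi_p^{(k)}$ has rows indexed by $h\in H\cup\{0\}$ and columns indexed by $a\in\F_p$. Its $(h,a)$ entry is $1/\sqrt p$ if $h=0$, and $\sqrt{k/p}\,\psi(ha)$ if $h\in H$.
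\end{definition}

For $S\subset\F_p$, let $\one_S$ be its indicator vector and put $\widehat S(h):=\sum_{a\in S}\psi(ha)$. Since $k/p\ge1/M$,
\begin{equation}
\label{eq-energy}
\|\Phi_p^{(k)}\one_S\|^2\ge\frac1M\sum_{h\in H}|\widehat S(h)|^2 .
\end{equation}

\subsection{Character sums and primes in progressions}
The proof of Theorem~\ref{thm-main} uses no outside results. Theorem~\ref{thm-second} and Corollary~\ref{cor} use the following two.

\begin{theorem}[Weil; see {\cite[Theorem 5.41]{LN1997}}]
\label{thm-weil}
Let $\chi$ be a multiplicative character of $\F_p$ of order $k\ge2$, with $\chi(0)=0$. Let $F\in\F_p[Z]$ be monic of positive degree and not a $k$-th power. If $F$ has at most $n$ distinct roots in its splitting field, then
\[
\Bigl|\sum_{x\in\F_p}\chi(F(x))\Bigr|\le(n-1)\sqrt p .
\]
\end{theorem}

\begin{theorem}[Linnik; see {\cite[Chapter 18]{IK2004}}]
\label{thm-linnik}
There is an absolute constant $L_0$ such that for every integer $q\ge2$ there is a prime $p\equiv1\pmod q$ with $p\le q^{L_0}$.
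\end{theorem}

\section{Construction of sparse vectors}
\label{sect-const}

We first isolate the kind of set of frequencies that obstructs RIP.

\begin{definition}
Let $Q\ge1$ be real. A set $\Gamma\subset\F_p$ is {\it $Q$-clustered} if $\F_p$ has a partition into at most $Q$ cells such that
\[
\operatorname{Re}\psi\bigl(\gamma(a-b)\bigr)\ge\tfrac12
\]
whenever $\gamma\in\Gamma$ and $a,b$ lie in the same cell.
\end{definition}

If $\Gamma$ is $Q$-clustered and $g\in\F_p^*$, then so is $g\Gamma$, as one sees by multiplying the cells by $g^{-1}$.

\begin{lemma}
\label{lem-test}
Let $\Gamma\subset H$ be $Q$-clustered, let $\Omega\subset\F_p$ have $N$ elements, and let $1\le K\le\lceil N/Q\rceil$. Then some $S\subset\Omega$ with $|S|=K$ satisfies
\begin{equation}
\label{eq-test}
\sum_{h\in H}|\widehat S(h)|^2\ge\tfrac12|\Gamma|K^2 .
\end{equation}
Consequently, if the columns of $\Phi_p^{(k)}$ indexed by $\Omega$ have the $(K,\delta)$-RIP, then $M>\frac14|\Gamma|K$.
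\end{lemma}

\begin{proof}
Some cell contains at least $\lceil N/Q\rceil$ elements of $\Omega$. Let $S$ consist of $K$ of them. For $\gamma\in\Gamma$,
\[
|\widehat S(\gamma)|^2=\sum_{a,b\in S}\operatorname{Re}\psi\bigl(\gamma(a-b)\bigr)\ge\tfrac12K^2,
\]
which gives (\ref{eq-test}). By (\ref{eq-energy}) and the upper inequality in (\ref{eq-rip}), we have $|\Gamma|K^2/(2M)\le(1+\delta)K<2K$.
\end{proof}

Our clustered sets will be values of integer polynomials at a single point.

\begin{lemma}
\label{lem-poly}
Let $m,L,B$ be positive integers and let $z\in\F_p^m$. Suppose that each element of $\Gamma\subset\F_p$ equals $P(z)$ for some $P\in\mathbb{Z}[Z_1,\ldots,Z_m]$ that has degree at most $L$ in each variable and whose coefficients have absolute values summing to at most $B$. Then $\Gamma$ is $Q$-clustered with $Q=(6B)^{(L+1)^m}$.
\end{lemma}

\begin{proof}
Let $\theta_1,\ldots,\theta_R$ be the values at $z$ of the $R=(L+1)^m$ available monomials. Divide $[0,1)$ into $6B$ equal intervals. Put $a,b\in\F_p$ in the same cell if, for every $j$, the fractional parts of $\theta_ja/p$ and $\theta_jb/p$ lie in the same interval. There are at most $(6B)^R$ cells.

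For $a,b$ in one cell, each $\theta_j(a-b)/p$ is within $1/(6B)$ of an integer. Each $\gamma\in\Gamma$ has the form $\sum_jn_j\theta_j$ with integers $n_j$ satisfying $\sum_j|n_j|\le B$. Hence $\gamma(a-b)/p$ is within $1/6$ of an integer, and $\cos(\pi/3)=1/2$ finishes the proof.
\end{proof}

For the full matrix, the obstruction survives any linear processing of the measurements, including deleting or reweighting rows.

\begin{proposition}
\label{prop-precond}
Let $W$ be any complex matrix with $M$ columns, and suppose that $A=W\Phi_p^{(k)}$ has the $(K,\delta)$-RIP. If $\Gamma\subset H$ is $Q$-clustered and $K\le\lceil p/Q\rceil$, then $M\ge\frac{1-\delta}{4}|\Gamma|K$.
\end{proposition}

\begin{proof}
There are vectors $w_h$, for $h\in H\cup\{0\}$, such that $A\one_S=\sum_h\widehat S(h)w_h$ for all $S$. Orthogonality of additive characters gives
\begin{equation}
\label{eq-average}
\frac1p\sum_{b\in\F_p}\|A\one_{S+b}\|^2=\sum_{h\in H\cup\{0\}}|\widehat S(h)|^2\|w_h\|^2 .
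\end{equation}
The case $S=\{0\}$ shows that $\sum_h\|w_h\|^2\ge1-\delta$.

Now take $S$ as in (\ref{eq-test}), apply (\ref{eq-average}) to $gS$, and average over $g\in H$. The coefficient of $\|w_h\|^2$ becomes $|H|^{-1}\sum_{g\in H}|\widehat S(gh)|^2$. For $h\in H$ this is at least $|\Gamma|K^2/(2M)$ by (\ref{eq-test}), and for $h=0$ it is $K^2$, which is larger. Therefore $2K\ge(1-\delta)|\Gamma|K^2/(2M)$.
\end{proof}

\begin{remark}
The matrix $W\Phi_p^{(k)}$ has rank at most $M$, so its RIP also forces $K\le M$. We may thus use Proposition~\ref{prop-precond} in place of Lemma~\ref{lem-test} below. It follows that Theorem~\ref{thm-main} with $N=p$, and Theorem~\ref{thm-second}, hold for $W\Phi_p^{(k)}$ with the lower bound on $M$ multiplied by $1-\delta$ and read as a non-strict inequality. Here $M$ is still the number of rows of $\Phi_p^{(k)}$.
\end{remark}

\section{Proofs of the theorems}
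\label{sect-proof}

Theorem~\ref{thm-main} rests on the following statement about the additive structure of multiplicative subgroups.

\begin{theorem}
\label{thm-cluster}
For $0<\varepsilon<1$ and $0<\lambda<1/\varepsilon$, there are $X_0\ge1$ and $p_0\ge2$ with the following property. If $p\ge p_0$, $k\le p^\varepsilon$ and $X_0\le X\le\log p$, then $H$ contains an $\exp(X)$-clustered set with at least $(X/X_0)^\lambda$ elements.
\end{theorem}

We first deduce the main theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Put $X:=\log(N/K)$, so that $0\le X\le\log p$, and put $X_1:=\max\{X_0,\log p_0\}$. If $X\le X_1$, then $M\ge K\ge K(X/X_1)^\lambda$.

Otherwise $p\ge p_0$ and $X\ge X_0$. Theorem~\ref{thm-cluster} then gives an $(N/K)$-clustered subset of $H$ with at least $(X/X_0)^\lambda$ elements. By Lemma~\ref{lem-test}, $M>\frac14K(X/X_0)^\lambda$. In both cases $c=\frac14X_1^{-\lambda}$ works.
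\end{proof}

\subsection{Two lemmas on random affine functions}

Let $u,v$ be positive integers, and let $f=(f_1,\ldots,f_v)$ be a tuple of affine functions from $\F_p^u$ to $\F_p$. Color $\F_p$ with $k+1$ colors, one for $0$ and one for each coset of $H$. Call $y,y'\in\F_p^u$ equivalent if $f_i(y)$ and $f_i(y')$ have the same color for every $i$, and write $\mathcal C(y)$ for the class of $y$. There are at most $(k+1)^v$ classes.

A class is {\it regular} if no $f_i$ vanishes on it. If $y,y'$ lie in the same regular class, then $f_i(y')/f_i(y)\in H$ for every $i$. For $e\in\mathbb{Z}^v$ and a point $y$ at which no $f_i$ vanishes, put
\[
f^e(y):=\prod_{i=1}^vf_i(y)^{e_i}.
\]

We use the following random experiment. Choose all $v(u+1)$ coefficients of $f$, and a point $y_0\in\F_p^u$, uniformly and independently. Then choose $y_1,y_2,\ldots$ uniformly and independently from $\mathcal C(y_0)$. The first lemma says that $f^e$ rarely takes the same value at two of these points.

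\begin{lemma}
\label{lem-collision}
Let $D\ge1$, and let $e\in\mathbb{Z}^v$ be non-zero with $|e_i|\le D$ for all $i$. The probability that $\mathcal C(y_0)$ is regular and $f^e(y_1)=f^e(y_0)$ is at most
\[
\kappa:=\frac{(k+1)^v}{p^u}+2\sqrt{\frac{(k+1)D}{p}} .
\]
\end{lemma}

\begin{proof}
Given $f$, the probability that $y_1=y_0$ is $p^{-u}\sum_y|\mathcal C(y)|^{-1}$. The sum equals the number of classes, so this probability is at most $(k+1)^v/p^u$. It remains to treat $y_1\ne y_0$.

By symmetry, assume that $e_v\ne0$. Let $\mathcal C'(y_0)\supset\mathcal C(y_0)$ be the class of $y_0$ defined by $f_1,\ldots,f_{v-1}$ alone; for $v=1$ it is the whole space. Let $Y$ be the number of $y\in\mathcal C'(y_0)\setminus\{y_0\}$ such that no $f_i$ vanishes at $y$ or at $y_0$, and $f^e(y)=f^e(y_0)$. Given $f$ and $y_0$, the probability of the event in the lemma together with $y_1\ne y_0$ is at most $Y/|\mathcal C(y_0)|$.

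Condition on $f_1,\ldots,f_{v-1}$ and $y_0$, which fixes $\mathcal C'(y_0)$. For each $y\ne y_0$, the pair $(f_v(y_0),f_v(y))$ is uniform on $\F_p^2$. Once $f_v(y_0)$ is known, the equation $f^e(y)=f^e(y_0)$ prescribes $f_v(y)^{e_v}$, and so leaves at most $|e_v|\le D$ values for $f_v(y)$. Thus
\begin{equation}
\label{eq-Y}
\mathbb{E}\,\frac{Y}{|\mathcal C'(y_0)|}\le\frac Dp .
\end{equation}

For $\sigma>0$, call $y_0$ {\it light} if $|\mathcal C(y_0)|<\sigma|\mathcal C'(y_0)|$. For every $f$, the function $f_v$ splits each of the coarser classes into at most $k+1$ classes. Hence $y_0$ is light with probability at most $(k+1)\sigma$. If $y_0$ is not light, then
\[
\frac{Y}{|\mathcal C(y_0)|}\le\frac{Y}{\sigma|\mathcal C'(y_0)|}.
\]
By (\ref{eq-Y}), the case $y_1\ne y_0$ therefore contributes at most $(k+1)\sigma+D/(\sigma p)$. Take $\sigma=\sqrt{D/((k+1)p)}$.
\end{proof}

\begin{lemma}
\label{lem-indep}
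Fix $0<\varepsilon<1$ and positive integers $u,v,t$ with $\varepsilon v<u$. Let $p$ be sufficiently large in terms of these, let $k\le p^\varepsilon$, and let $1\le D\le\log p$ be an integer. Then there are $f$ and points $y_0,\ldots,y_t$ in one regular class such that the elements
\[
g_{ij}:=f_i(y_j)/f_i(y_0)\in H\qquad(1\le i\le v,\ 1\le j\le t)
\]
satisfy $\prod_{i,j}g_{ij}^{e_{ij}}\ne1$ for every non-zero integer array $(e_{ij})$ with all $|e_{ij}|\le D$.
\end{lemma}

\begin{proof}
Run the experiment above and write $\mathcal C=\mathcal C(y_0)$. Given $f$ and $\mathcal C$, the points $y_0,\ldots,y_t$ are independent and uniform in $\mathcal C$. Each $f_i(y_0)$ is uniform on $\F_p$, so $\mathcal C$ fails to be regular with probability at most $v/p$.

Fix a non-zero array, and choose $j$ such that $e:=(e_{1j},\ldots,e_{vj})\ne0$. If $\mathcal C$ is regular, let $\mu$ be the distribution of $f^e(y)$ for $y$ uniform in $\mathcal C$, and put $\rho:=\sum_x\mu(x)^2$. Otherwise put $\rho:=0$. Lemma~\ref{lem-collision} states that $\mathbb{E}\rho\le\kappa$.

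Condition on $f$, on a regular $\mathcal C$, and on all $y_l$ with $l\ne j$, including $y_0$. The relation $\prod_{i,l}g_{il}^{e_{il}}=1$ now prescribes the value of $f^e(y_j)$. Its conditional probability is thus at most $\max_x\mu(x)\le\sqrt\rho$. So the probability that $\mathcal C$ is regular and the relation holds is at most $\mathbb{E}\sqrt\rho\le\sqrt\kappa$.

By the union bound, the conclusion fails with probability at most
\begin{equation}
\label{eq-union}
\frac vp+(2\log p+1)^{vt}\sqrt\kappa .
\end{equation}
Since $k+1\le2p^\varepsilon$, we have
\[
\kappa\le2^vp^{\varepsilon v-u}+2\sqrt{2p^{\varepsilon-1}\log p}.
\]
Both exponents $\varepsilon v-u$ and $\varepsilon-1$ are negative, so (\ref{eq-union}) is less than $1$ for large $p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-cluster}}

\begin{proof}[Proof of Theorem~\ref{thm-cluster}]
Choose positive integers $u,v$ with $\lambda<v/u<1/\varepsilon$. For a positive integer $t$, put
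\[
m:=v(u+1)+u(t+1).
\]
As $t\to\infty$, the ratio $vt/(m+1)$ tends to $v/u$. Fix $t$ so large that
\begin{equation}
\label{eq-ratio}
\frac{vt}{m+1}\ge\lambda .
\end{equation}
Let $p_0$ be the threshold in Lemma~\ref{lem-indep}, and set
\[
X_0:=(vt+1)^m\bigl(\log6+vt\log(u+1)\bigr),\qquad D:=\bigl\lfloor(X/X_0)^{1/(m+1)}\bigr\rfloor .
\]
Then $X_0\ge1$ and $1\le D\le\log p$. Take $f$ and $y_0,\ldots,y_t$ from Lemma~\ref{lem-indep}, and define
\[
\Gamma:=\Bigl\{\prod_{i=1}^v\prod_{j=1}^tg_{ij}^{e_{ij}}\ \Bigm|\ e_{ij}\in\{0,1,\ldots,D\}\Bigr\}\subset H .
\]
By that lemma, different arrays give different products. Together with (\ref{eq-ratio}), this yields
\[
|\Gamma|=(D+1)^{vt}\ge(X/X_0)^{vt/(m+1)}\ge(X/X_0)^\lambda .
\]

To see that $\Gamma$ is clustered, we clear denominators. Put $g:=\prod_if_i(y_0)^{tD}\ne0$. The elements of $g\Gamma$ are
\begin{equation}
\label{eq-cleared}
\prod_{i=1}^v\prod_{j=1}^tf_i(y_j)^{e_{ij}}f_i(y_0)^{D-e_{ij}} .
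\end{equation}
Let $z\in\F_p^m$ list the $v(u+1)$ coefficients of $f$ and the $u(t+1)$ coordinates of $y_0,\ldots,y_t$. Each $f_i(y_j)$ is the value at $z$ of a sum of $u+1$ monomials, each with coefficient $1$ and of degree at most $1$ in every variable. The expression (\ref{eq-cleared}) is a product of $vtD$ such factors. Hence Lemma~\ref{lem-poly} applies with $L=vtD$ and $B=(u+1)^{vtD}$. It shows that $g\Gamma$, and therefore $\Gamma$, is $Q$-clustered with
\[
\log Q=(vtD+1)^m\bigl(\log6+vtD\log(u+1)\bigr)\le X_0D^{m+1}\le X .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm-second} and Corollary~\ref{cor}}

For smaller $k$ we use a single variable, and Weil's bound takes the place of Lemma~\ref{lem-indep}.

\begin{proof}[Proof of Theorem~\ref{thm-second}]
By (\ref{eq-range}), we have $n<k$ and $k^{n+1}\le\sqrt p$. Let
\[
\Theta:=\{\theta\in\F_p\mid\theta+i\in H\text{ for }0\le i\le n-1\}.
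\]

{\it Step 1: $|\Theta|>k$.}
Let $\chi$ be a multiplicative character of order $k$, and put $T:=\F_p\setminus\{0,-1,\ldots,-(n-1)\}$. For $x\ne0$, the indicator of $H$ at $x$ equals $k^{-1}\sum_{r=0}^{k-1}\chi(x^r)$. Therefore
\[
|\Theta|=\frac1{k^n}\sum_{0\le r_0,\ldots,r_{n-1}<k}\ \sum_{\theta\in T}\chi\Bigl(\prod_{i=0}^{n-1}(\theta+i)^{r_i}\Bigr).
\]
The inner sum is $p-n$ when all $r_i$ vanish. In every other case the polynomial $\prod_i(Z+i)^{r_i}$ is not a $k$-th power, so Theorem~\ref{thm-weil} bounds the inner sum by $(n-1)\sqrt p+n$ in absolute value. It follows that
\[
|\Theta|\ge\frac p{k^n}-(n-1)\sqrt p-n\ge\frac p{k^n}-n\sqrt p\ge(k-n)\sqrt p>k .
\]

{\it Step 2: a clustered set.}
Consider the $J:=\binom{n+d}{d}$ polynomials
\[
P_e(Z):=\prod_{i=0}^{n-1}(Z+i)^{e_i},\qquad e_i\ge0,\quad\sum_ie_i\le d .
\]
They are distinct in $\F_p[Z]$ and have degree at most $d$. Since $J\le(n+1)^d$, the number of points of $\F_p$ at which two of them agree is at most
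\[
dJ^2\le d(2n)^{2d}\le(6n)^{2d}\le k .
\]
By Step 1, we can choose $\theta\in\Theta$ at which all their values are distinct. These values form a set $\Gamma\subset H$ with $|\Gamma|=J$.

As an integer polynomial, $P_e$ has non-negative coefficients with sum $P_e(1)\le n^d$. We also have $(6n^d)^{d+1}\le(6n)^{d(d+1)}\le k$. Lemma~\ref{lem-poly} with $m=1$, $L=d$ and $B=n^d$ thus shows that $\Gamma$ is $k$-clustered.

Finally, RIP gives $K\le M=\lceil p/k\rceil$. Lemma~\ref{lem-test} with $\Omega=\F_p$ and $Q=k$ yields $M>JK/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
1) Choose $\lambda$ with $C<\lambda<1/\varepsilon$, and $0<\eta<1$ with $(1-\eta)\lambda>C$. We distinguish three cases, with $p$ large throughout.

{\it Case 1.} Suppose that $\log k\ge(\log p)^{1-\eta}$. Since $p/K\ge k/2$, Theorem~\ref{thm-main} gives $M/K\ge c\log^\lambda(k/2)>\log^Cp$.

In the other two cases put $n:=\lfloor\log p/(2\log k)\rfloor-1$. Then $n\ge1$, $k\le p^{1/(2n+2)}$ and $6n\le\log p$. So Theorem~\ref{thm-second} gives
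\begin{equation}
\label{eq-nd}
\frac MK>\frac{n^d}{4\,d!}\qquad\text{for every integer $d\ge1$ with }(\log p)^{d(d+1)}\le k .
\end{equation}

{\it Case 2.} Suppose that $(\log\log p)^2\le\log k<(\log p)^{1-\eta}$. Then $n\ge\frac13(\log p)^\eta$, and any fixed $d$ is allowed in (\ref{eq-nd}). Taking $d=\lfloor C/\eta\rfloor+1$ gives $M/K>\log^Cp$.

{\it Case 3.} Suppose that $\log k<(\log\log p)^2$. Then $n=(\log p)^{1-o(1)}$. The value $d=\lfloor C\rfloor+1$ is allowed in (\ref{eq-nd}), because $k\ge(\log p)^{(C+1)(C+2)}$. Since $d>C$, we again get $M/K>\log^Cp$.

\medskip
2) Given a large $k$, put
\[
n=d:=\Bigl\lfloor\tfrac12\sqrt{\log k/\log\log k}\Bigr\rfloor .
\]
Then $d(d+1)\log(6n)\le2n^2\log\log k\le\log k$. By Theorem~\ref{thm-linnik}, there is a prime $p\equiv1\pmod{k^{2n+2}}$ with $k^{2n+2}<p\le k^{L_0(2n+2)}$. Thus (\ref{eq-range}) holds, and Theorem~\ref{thm-second} gives
\[
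\frac MK>\frac14\binom{2n}{n}\ge2^{n-2}.
\]
Moreover, $\log k\asymp n^2\log n$, so $\log p\asymp n^3\log n$. Hence $n\asymp(\log p/\log\log p)^{1/3}$, which proves the claim.
\end{proof}

\begin{remark}
For $k=p^{\varepsilon+o(1)}$ with $0<\varepsilon<1$ fixed, Theorem~\ref{thm-main} shows that the RIP sparsity of $\Phi_p^{(k)}$ is at most $M/(\log p)^{1/\varepsilon-o(1)}$. We do not know whether the exponent $1/\varepsilon$ is sharp. A matching lower bound on the sparsity would go far beyond the conditional theorem of~\cite{SG2020}.
\end{remark}

\end{document}
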